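# CONVERGENCE RATES OF A SAFEGUARDED SMOOTHING ALGORITHM FOR THE $P_0$-NCP OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonlinear complementarity problem over a product of $m$ symmetric cones, where the mapping $F$ is continuously differentiable and has the Cartesian $P_0$-property. Tang, Zhou and Fang obtained global convergence of a smoothing algorithm for this problem, with a rate only under a nonsingularity assumption. We give a safeguarded smoothing algorithm whose residual after $k$ iterations is eventually at most $\exp(-ck^{1/m})$ whenever the solution set is nonempty and bounded. If $DF$ is locally Lipschitz, the algorithm remains quadratically convergent under nonsingularity. If $DF$ is locally Lipschitz and the solution is unique with $d\ge1$ degenerate blocks, the residual is eventually at most $\exp(-c(k/\ln k)^{1/d})$. No deterministic method that evaluates $F$ and its derivatives can improve the exponents $1/m$ and $1/d$, even asymptotically on each fixed problem. In particular, for $m\ge2$ no such method converges R-linearly on all $C^\infty$ problems of this class with a unique solution. All results are in exact arithmetic.

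**Key words:** *symmetric cone complementarity problem, smoothing algorithm, Cartesian $P_0$-property, rate of convergence, lower bound*

**Mathematics Subject Classification:** *90C33, 90C60, 65K05*

## 1 Introduction

The symmetric cone complementarity problem asks for $(x,y)\in\mathcal J\times\mathcal J$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad y=F(x),\quad \langle x,y\rangle=0. \tag{1.1}$$

Here $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ is a product of simple Euclidean Jordan algebras of dimensions $n_1,\dots,n_m$, and $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_m$ is its cone of squares. Throughout, $F:\mathcal J\to\mathcal J$ is continuously differentiable and has the *Cartesian $P_0$-property*: for all $x\ne x'$ there is a block $v$ with

$$x_v\ne x_v'\quad\text{and}\quad\langle x_v-x_v',F_v(x)-F_v(x')\rangle\ge0. \tag{1.2}$$

Problem (1.1) is then called the $P_0$-SCNCP. Its solutions correspond to the zeros of the natural residual

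$$E(x):=x-\Pi_{\mathcal K}(x-F(x)).$$

Smoothing algorithms apply Newton's method to a reformulation $H(z)=0$ in which the smoothing parameter is one of the unknowns [19]. They were developed for monotone problems over symmetric cones in [12] and for linear Cartesian $P_0$ problems in [14]. Tang, Zhou and Fang [22] treated the nonlinear case. Their Theorem 5.3 states that $H(z^k)\to0$, and that the iterates are bounded if the solution set is nonempty and bounded. Their Theorem 5.4 gives quadratic convergence if $DF$ is Lipschitz and every element of the generalized Jacobian $\partial H(z^*)$ is nonsingular.

The rates that we know of all need more than a nonempty bounded solution set. The global linear rates of [1,2] use a uniform bound on the inverses of the Newton matrices. The local rate of [13] uses an error bound. The interior-point bounds of [15] concern linear Cartesian $P_*(\kappa)$ problems and grow with $\kappa$. The recent polynomial bound for a smoothing Newton method in [5] concerns linear conic programming.

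It is therefore natural to ask how fast the $P_0$-SCNCP can be solved under the hypotheses of [22, Theorem 5.3] alone, and what lies between that theorem and quadratic convergence. We give an algorithm that evaluates $F$ and $DF$ at no more than two new points per iteration, keeps the conclusions of both theorems of [22], and has the following further properties.

**(a)** If the solution set is nonempty and bounded, then for all sufficiently small $\varepsilon$ we have $\|H(z^k)\|\le\varepsilon$ as soon as

$$k\ \ge\ 2\prod_{i=1}^m\big(400\,m^2n_i^2\log_2(1/\varepsilon)\big)$$

(Theorem 5.3). The solutions may be singular and nonisolated. For fixed $m$, this bound is polynomial in the dimensions and in $\log(1/\varepsilon)$. How small $\varepsilon$ must be depends on $F$ and on the starting point.

**(b)** Suppose that $DF$ is locally Lipschitz and that the solution is unique, with $d\ge1$ degenerate blocks in the sense of Definition 2.1. Then $O(\log^d(1/\varepsilon)\log\log(1/\varepsilon))$ iterations suffice (Theorem 5.4). The algorithm need not know which blocks are degenerate.

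**(c)** For every deterministic method, every $1\le d\le m$ and every finite $p\ge1$, there is one $C^p$ problem, with a unique solution and $d$ degenerate blocks, on which the residual at the $k$th evaluation is at least $\exp(-Ck^{1/d})$ for all large $k$. For $C^\infty$ problems, the same holds with $C$ replaced by a function of $k$ that grows arbitrarily slowly (Theorem 6.1).

Thus the order in (a) is optimal, and the order in (b) is optimal up to the factor $\log\log(1/\varepsilon)$. Statement (c) does not follow from a worst-case bound in which the problem changes with $\varepsilon$, since a method may be eventually quadratic on each of those problems.

Several ideas come from earlier work. The smoothing function is that of [22], and the Newton step follows [19]. Our safeguard combines the ellipsoid method for monotone variational inequalities [16] with nested binary search, which is known for Tarski fixed points (see [6]) and, with graded tolerances, for contractions [9]. The connectedness argument of Section 2 is the weak univalence argument of [10]. The lower bound uses a resisting oracle [18]. Hiding one search along a path that must be found by another is the idea of the herringbone functions of [6]; see [3] for higher-dimensional Tarski lower bounds. Lower bounds on a single function are known for scalar equations [20].

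Sect. 2 collects preliminaries. Sect. 3 develops the safeguard, Sect. 4 states the algorithm, and Sect. 5 proves its rates. Sect. 6 proves the lower bound, and Sect. 7 concludes.

We write $n=\sum_in_i$, $\Pi_X$ for the projection onto $X$, and $x_I$ for the blocks of $x$ indexed by $I$. The letters $c,C$, with or without subscripts, denote positive constants unless stated otherwise.

## 2 Some Preliminaries

We use the spectral decomposition and Löwner operators as in [8] and [22, Sect. 2]. The unit element is $e$. Two elementary facts will be needed.

First, a scalar function $g$ and its Löwner operator have the same Lipschitz constant. Indeed, for spectral decompositions $a=\sum\lambda_ic_i$ and $b=\sum\nu_jc_j'$ we have $\langle c_i,c_j'\rangle\ge0$ and

$$\|g(a)-g(b)\|^2=\sum_{i,j}(g(\lambda_i)-g(\nu_j))^2\langle c_i,c'_j\rangle .$$

Second, for $a\in\mathcal K_i$ and $R>0$,

$$\{b\in\mathcal K_i:\|b-a\|\le R\}\ \text{ contains a ball of radius }R/(2n_i). \tag{2.1}$$

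To see this, recall that all primitive idempotents of $\mathcal J_i$ have the same norm $\nu$. The unit of $\mathcal J_i$ has norm at most $\nu\sqrt{n_i}$, and the ball of radius $\nu$ about it lies in $\mathcal K_i$. Scale this ball and translate it by $a$.

Let $g_\mu(t)=\sqrt{(1-2\mu)^2t^2+4\mu^2}$. The smoothing function of [22] is $\phi(\mu,a,b)=a+b-g_\mu(a-b)$. For $z=(\mu,w)$ and $w=(x,y)$, put

$$\Phi(\mu,w):=\begin{pmatrix}F(x)-y\\ \phi(\mu,x,y)\end{pmatrix},\qquad H(z):=\begin{pmatrix}\mu\\ \Phi(\mu,w)\end{pmatrix}.$$

In [22] the first component of $H$ is $\ln(1+\mu)$. This changes neither the zeros of $H$ nor the generalized Jacobian at a zero.

The function $\phi$ is continuously differentiable for $\mu>0$ and strongly semismooth at $\mu=0$ ([22, Lemmas 3.1 and 3.4], [21, Proposition 3.4]). Also $\phi(0,x,F(x))=2E(x)$. Since $|g_\mu(t)-|t||\le2\mu(|t|+1)$,

$$\|\Phi(\mu,w)-\Phi(0,w)\|\le2\mu(\|x-y\|+\|e\|)\qquad(0\le\mu\le1/4). \tag{2.2}$$

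**Definition 2.1.** Let $(x^*,y^*)$ be a solution. A set $I\subset\{1,\dots,m\}$ is *regular* if $x_i^*+y_i^*\in\operatorname{int}\mathcal K_i$ for all $i\in I$ and the partial derivative $D_{x_I}E_I(x^*)$ is nonsingular. The empty set is regular. The *number of degenerate blocks* is $d:=m-\max\{|I|:I\text{ is regular}\}$.

The derivative in this definition exists. We have $\Pi_{\mathcal K}(a)=(a+\sqrt{a^2})/2$, the square root is smooth on the interior of the cone, and $(x_i^*-y_i^*)^2=(x_i^*+y_i^*)^2\in\operatorname{int}\mathcal K_i$. Hence $E_I$ is as smooth as $F$ near $x^*$. If $d=0$, then $H$ is $C^1$ near $(0,x^*,y^*)$ and has a nonsingular derivative there.

**Lemma 2.2.** *Let $h:\mathbb R^N\to\mathbb R^N$ be continuous and injective, with $\|h(u)\|\to\infty$ as $\|u\|\to\infty$. Let $\Omega$ be bounded and open, and let $h_0$ be continuous on $\bar\Omega$ with a zero in $\Omega$. Suppose that $\|h_0\|\ge3\rho>0$ on $\partial\Omega$ and $\|h-h_0\|\le\rho$ on $\bar\Omega$. Then $\|h(u)\|\le\rho$ implies $u\in\Omega$.*

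*Proof.* By invariance of domain, $h$ is an open mapping. Its range is also closed, so $h$ is a homeomorphism of $\mathbb R^N$. Thus $\{\|h\|\le\rho\}$ is connected. This set contains the zero of $h_0$ and misses $\partial\Omega$. □

Parts (i) and (ii) of the next lemma correspond to [22, Lemmas 4.4 and 5.1].

**Lemma 2.3.** (i) *For $0<\mu\le1/4$, the mapping $\Phi(\mu,\cdot)$ is injective and $DH(\mu,w)$ is nonsingular.*

(ii) *For $0<\underline\mu\le1/4$, we have $\|\Phi(\mu,w)\|\to\infty$ as $\|w\|\to\infty$, uniformly in $\mu\in[\underline\mu,1/4]$.*

(iii) *Let $\Omega\subset\mathcal J\times\mathcal J$ be a bounded open set that contains a solution and has none on its boundary. Then there is $\rho>0$ such that $0\le\mu\le\rho$ and $\|\Phi(\mu,w)\|\le\rho$ imply $w\in\Omega$.*

*Proof.* Let $a,b,\xi,\eta\in\mathcal J_v$ with $\langle\xi,\eta\rangle\ge0$. The function $g_\mu$ has Lipschitz constant $1-2\mu$, so

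$$\|\phi(\mu,a+\xi,b+\eta)-\phi(\mu,a,b)\|\ge\|\xi+\eta\|-(1-2\mu)\|\xi-\eta\|\ge2\mu\|\xi\|. \tag{2.3}$$

(i) If $\Phi(\mu,w)=\Phi(\mu,w')$, then $y-y'=F(x)-F(x')$. By (1.2) and (2.3), $x=x'$, and so $w=w'$.

A vector in the kernel of $DH$ has the form $(0,\xi,\eta)$ with $\eta=DF(x)\xi$. Suppose $\xi\ne0$. Applying (1.2) to $x+t\xi$ and $x$ and letting $t\downarrow0$ gives a block $v$ with $\xi_v\neq0$ and $\langle\xi_v,\eta_v\rangle\ge0$. By (2.3), the derivative of $\phi$ in this direction is nonzero, a contradiction.

(ii) Suppose that $\Phi(\mu_k,w^k)$ is bounded and $\|w^k\|\to\infty$. Then $x^k$ is unbounded. Along a subsequence, each block of $x^k$ is bounded or tends to infinity in norm. Let $\bar x^k$ be $x^k$ with the blocks of the second kind set to zero, and let $\bar y^k=F(\bar x^k)+y^k-F(x^k)$. Both sequences are bounded.

By (1.2), some block $v$ of the second kind satisfies $\langle x^k_v-\bar x^k_v,y^k_v-\bar y^k_v\rangle\ge0$. Then (2.3) gives $\|\phi(\mu_k,x_v^k,y_v^k)\|\ge2\underline\mu\|x_v^k\|-O(1)\to\infty$, a contradiction.

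(iii) For small $\mu>0$, apply Lemma 2.2 to $h=\Phi(\mu,\cdot)$ and $h_0=\Phi(0,\cdot)$, using (2.2). The case $\mu=0$ follows by halving $\rho$ and replacing $\mu$ with a sufficiently small positive number. □

## 3 A Nested Localization Procedure

Fix a nonempty set $A$ of $d$ blocks, with complement $I$. In this section the blocks of $A$ are numbered $1,\dots,d$, and $x$ denotes a vector of these blocks. The procedure applies nested ellipsoid methods to the blocks of $A$ and Newton's method to those of $I$.

The input consists of a point $\bar x\in\mathcal K$, a radius $R>0$, and a power of two $Q\ge16$. Put

$$X_i:=\{a\in\mathcal K_i:\|a-\bar x_i\|\le R\},\qquad X:=X_1\times\dots\times X_d,$$

$$M_i:=40d^2n_i^2\log_2Q,\qquad\tau_i:=Q^{-2-(4d+3)(d-i)}\quad(0\le i\le d).$$

Let $t:=0$ if $I=\emptyset$, and $t:=\lceil\log_2\log_2(1/\tau_0)\rceil+1$ otherwise.

A *call* at $x\in X$ performs $t$ Newton steps on the equation $E_I(\cdot,x)=0$, starting from $\bar x_I$. It then evaluates $F$ at the resulting point $(x_I,x)$ and returns

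$$g:=F_A(x_I,x)+x/Q,\qquad r:=x-\Pi_X(x-g).$$

A Newton step is undefined if the argument of $\Pi_{\mathcal K_I}$ has a zero eigenvalue or the Newton matrix is singular.

To *cut* an ellipsoid with center $c$ by a vector $a\ne0$ means to replace it with the smallest ellipsoid containing its half $\{b:\langle a,b-c\rangle\le0\}$. In dimension $n_i$, this multiplies the volume by at most $\exp(-1/(2n_i+2))$ [11, Chapter 3]. In dimension one it is bisection.

**Procedure 3.1.** The routine $\mathrm{Loc}_0(x)$ makes a call at $x$ and returns $(x,g,r)$. For $i\ge1$, the routine $\mathrm{Loc}_i(x_{i+1},\dots,x_d)$ starts with the ball of radius $R$ about $\bar x_i$ and repeats the following at most $M_i$ times, where $c$ is the current center.

(a) If $c\notin X_i$, cut by $c-\Pi_{X_i}(c)$.

(b) Otherwise compute $(x,g,r)=\mathrm{Loc}_{i-1}(c,x_{i+1},\dots,x_d)$. If $\|r_i\|\le\tau_i$, return $(x,g,r)$. If not, cut by $g_i$, which is then nonzero.

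A *run* is one execution of $\mathrm{Loc}_d$. It is *abandoned* if some routine exhausts its $M_i$ repetitions or a Newton step is undefined.

A *move* is an evaluation of $F$ at one point (together with $DF$ if needed), or a cut of type (a). By induction on the level, a run makes at least one move and at most

$$(t+1)M_1\cdots M_d \tag{3.1}$$

moves.

The next two lemmas use the following assumption.

**(A)** There is a mapping $T$ with the Cartesian $P_0$-property on $X$ such that $G(x):=T(x)+x/Q$ has Lipschitz constant at most $Q-2$ and norm at most $Q-1$ on $X$. Every call at $x\in X$ is defined and satisfies $\|g-G(x)\|\le\tau_0$. Moreover, $Q\ge\max\{2n,2R\}$.

**Lemma 3.2.** *Assume* (A). *Let $x,x'\in X$ agree in the blocks $v>i$. Put $\Delta=x-x'$ and $\delta=\|\Delta_i\|$. Suppose that $\rho\ge0$ and*

$$\langle\Delta_v,G_v(x)-G_v(x')\rangle\le\rho\|\Delta_v\|\qquad\text{for all }v<i.$$

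*Then*

$$\|\Delta\|\le Q^{2d-2}(\delta+\rho),\qquad\langle\Delta_i,G_i(x)-G_i(x')\rangle\ge\delta^2/Q-Q^{2d-1}\rho\,\delta .$$

*Proof.* For $W\subset\{1,\dots,i\}$, let $a(W)=\sum_{v\in W}\|\Delta_v\|$. Let $x^W\in X$ be $x$ with the blocks in $W$ taken from $x'$.

If $x^W\ne x'$, apply the Cartesian $P_0$-property to these two points. Since $\|x-x^W\|\le a(W)$, we obtain a block $v\le i$, $v\notin W$, with $\Delta_v\ne0$ and

$$\langle\Delta_v,G_v(x)-G_v(x')\rangle\ge\|\Delta_v\|^2/Q-(Q-2)\,a(W)\|\Delta_v\|. \tag{3.2}$$

If $v<i$, the hypothesis gives $\|\Delta_v\|\le Q(\rho+(Q-2)a(W))$, and hence

$$a(W\cup\{v\})+\rho\le Q^2(a(W)+\rho).$$

For the first inequality, start with $W=\{i\}$ and add blocks in this way until $x^W=x'$. This takes at most $d-1$ steps.

For the second, we may assume $\delta>0$. Start with $W=\emptyset$ and add blocks until $v=i$ is selected. At that moment $a(W)\le Q^{2d-2}\rho$, and (3.2) is the required estimate. □

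**Lemma 3.3.** *Under* (A), *the run is not abandoned, and its output satisfies $\|r\|\le1/Q$.*

*Proof.* We show by induction on $i$ that $\mathrm{Loc}_i$ returns. Its output then satisfies $\|r_v\|\le\tau_v$ for all $v\le i$. For $i=d$ this gives $\|r\|\le d\,Q^{-2}\le1/Q$.

Fix the arguments of $\mathrm{Loc}_i$. A continuous variational inequality on a compact convex set has a solution [7, Chapter 2]. So there is $x^*\in X$, with the given blocks $v>i$, such that

$$\langle G_v(x^*),b-x^*_v\rangle\ge0\qquad(b\in X_v,\ v\le i). \tag{3.3}$$

Consider a cut of type (b) at the center $c=x_i$. Put $\tau=\tau_{i-1}=Q^{-4d-3}\tau_i$ and $\delta=\|c-x_i^*\|$. Define $\hat x\in X$ by $\hat x_v=x_v-r_v=\Pi_{X_v}(x_v-g_v)$ for $v<i$, and $\hat x_v=x_v$ otherwise. Then

$$\|\hat x-x\|\le Q\tau/2,\qquad\|G(\hat x)-g\|\le Q^2\tau/2.$$

For $v<i$, the projection inequality gives $\langle g_v,\hat x_v-x_v^*\rangle\le\tau\|\hat x_v-x^*_v\|$. Together with (3.3), this shows that Lemma 3.2 applies to $\hat x$ and $x^*$ with $\rho=Q^2\tau$.

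The test failed, and $x_i^*=\Pi_{X_i}(x_i^*-G_i(x^*))$. Hence

$$\tau_i<\|r_i\|\le Q\|x-x^*\|+\tau\le Q^{2d-1}\delta+2Q^{2d+1}\tau ,$$

and so $\delta\ge Q^{-2d}\tau_i$. The second inequality of Lemma 3.2 and (3.3) now give

$$\langle g_i,c-x_i^*\rangle\ge\delta\big(\delta/Q-2Q^{2d+1}\tau\big)\ge\frac{\delta^2}{2Q}\ge Q^{-4d-2}\tau_i^2 .$$

Let $\theta=Q^{-4d-4}\tau_i^2$ and $Y=x_i^*+\theta(X_i-x_i^*)\subset X_i$. For $b\in Y$ we have $|\langle g_i,b-x_i^*\rangle|\le Q^2\theta$, and therefore $\langle g_i,b-c\rangle\le0$. Thus no cut of either type removes a point of $Y$.

By (2.1), $Y$ contains a ball of radius $\theta R/Q$. Also $Q/\theta\le Q^{8d^2+2d+3}\le Q^{13d^2}$. Comparing volumes, the number of cuts is at most

$$(2n_i+2)\,n_i\cdot13d^2\ln Q<M_i .$$

Hence $\mathrm{Loc}_i$ returns. □

The next lemma removes the truncation to $X$. In it, $\Pi$ denotes the projection onto $\mathcal K_A$.

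**Lemma 3.4.** *Fix $R$. Let $T$ be Lipschitz and have the Cartesian $P_0$-property on a closed ball $V\subset\mathcal J_A$. Let $\Omega$ be a bounded open set with $\Pi(\bar\Omega)\subset V$. Suppose that*

$$h_0(\zeta):=T(\Pi\zeta)+\zeta-\Pi\zeta$$

*has a zero in $\Omega$ and none on $\partial\Omega$. Then there are $C$ and $Q_0$, independent of $\bar x$, with the following property.*

*Suppose that $Q\ge Q_0$, that $\Pi(\bar\Omega)\subset X\subset V$, and that every call is defined and satisfies $\|g-T(x)-x/Q\|\le\tau_0$. Then the run is not abandoned, and its last evaluation point $\tilde x$ satisfies $\|E_A(\tilde x)\|\le C/Q$.*

*Proof.* Assumption (A) holds for large $Q$, so the run returns $(x,g,r)$ with $\|r\|\le1/Q$. Consider the normal map

$$h(\zeta)=G(\Pi_X\zeta)+\zeta-\Pi_X\zeta.$$

It differs from the identity by a bounded mapping. It is also injective. Indeed, if $h(\zeta)=h(\zeta')$, then $a=\Pi_X\zeta$ and $a'=\Pi_X\zeta'$ satisfy $\langle a_v-a_v',G_v(a)-G_v(a')\rangle\le0$ in every block. This forces $a=a'$, and then $\zeta=\zeta'$.

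On $\bar\Omega$ we have $\Pi_X=\Pi$, so $\|h-h_0\|=O(1/Q)$ there. At $\zeta=x-g$,

$$h(\zeta)=G(x-r)-g+r=O(1/Q).$$

By Lemma 2.2, $\zeta\in\Omega$ for large $Q$, and so $r=x-\Pi\zeta$. Since $F_A(\tilde x)=g-x/Q$, we obtain $\|E_A(\tilde x)\|\le(1+\|x\|)/Q$. □

## 4 The Algorithm

Fix a list of radii in which every integer power of two occurs infinitely often. With each nonempty set $A$ of blocks we associate a *search*, which is a succession of runs $j=1,2,\dots$ of Procedure 3.1.

Run $j$ uses $Q_j=2^{2^{j+1}}$ and $\bar x=\Pi_{\mathcal K}(x^k)$, where $k$ is the iteration in which the run begins. It is *successful* if it is not abandoned and its last evaluation point satisfies $\|E(\tilde x)\|\le Q_j^{-1/2}$. The search starts with the first radius of the list and passes to the next one after each unsuccessful run.

Let $A_0,A_1,\dots$ run cyclically through the $2^m-1$ nonempty sets of blocks.

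**Algorithm 4.1** (A safeguarded smoothing algorithm for the $P_0$-SCNCP).

*Step 0:* Choose $z^0=(\mu_0,x^0,y^0)$ with $0<\mu_0\le1/4$. Set $\alpha_0:=1$ and $k:=0$.

*Step 1:* Put $\theta_k:=\min\{\mu_k,\|H(z^k)\|^2\}$ and solve

$$DH(z^k)\Delta z^k=-H(z^k)+(\theta_k,0,0). \tag{4.1}$$

*Step 2:* If

$$\|H(z^k+\alpha_k\Delta z^k)\|\le(1-\alpha_k/4)\|H(z^k)\|, \tag{4.2}$$

set $z':=z^k+\alpha_k\Delta z^k$ and $\alpha':=1$. Otherwise set $z':=z^k$ and $\alpha':=\alpha_k/2$.

*Step 3:* Advance the search for $A_k$ by one move. If the move evaluates $F$ at a point $\tilde x$, stop if $E(\tilde x)=0$, and otherwise form

$$\tilde z:=\big(\min\{1/4,\|E(\tilde x)\|\},\ \tilde x,\ F(\tilde x)\big).$$

*Step 4:* If $\tilde z$ was formed and $\|H(\tilde z)\|\le\frac12\|H(z')\|$, set $z^{k+1}:=\tilde z$ and $\alpha_{k+1}:=1$. Otherwise set $z^{k+1}:=z'$ and $\alpha_{k+1}:=\alpha'$. Increase $k$ by one and go to Step 1.

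**Remark 4.2.** (i) Steps 1 and 2 form a smoothing Newton method in which each backtracking trial counts as an iteration.

(ii) An iteration evaluates $F$ and $DF$ at no more than two new points and solves at most two linear systems. It also performs $O(m)$ ellipsoid updates and projections, which need no further evaluations.

(iii) The algorithm uses no Lipschitz constant and no bound on the solution set.

If the algorithm stops, it has found an exact solution. From now on we assume that it does not.

**Lemma 4.3.** *Algorithm 4.1 is well defined, $0<\mu_k\le1/4$ for all $k$, and $\|H(z^k)\|$ is nonincreasing. Whenever $\tilde z$ is formed at iteration $k$, we have $\|H(z^{k+1})\|\le2\|H(\tilde z)\|$.*

*Proof.* If $0<\mu_k\le1/4$, then (4.1) has a unique solution by Lemma 2.3(i), and $\theta_k>0$. For $\alpha\in[0,1]$, the first component of $z^k+\alpha\Delta z^k$ is $(1-\alpha)\mu_k+\alpha\theta_k\in[\theta_k,\mu_k]$. The first component of $\tilde z$ lies in $(0,1/4]$. The remaining claims follow from Steps 2 and 4. □

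## 5 Convergence Properties of Algorithm 4.1

**Lemma 5.1.** $H(z^k)\to0$.

*Proof.* Suppose that $\|H(z^k)\|\downarrow\eta>0$. Each acceptance of $\tilde z$ at least halves the residual, so there is none from some iteration $k_0$ on. For $k\ge k_0$, both $\mu_k$ and $\theta_k$ are at least $\min\{\mu_{k_0},\eta^2\}$. By Lemma 2.3(i) and (ii), the segments $[z^k,z^k+\Delta z^k]$ lie in a compact subset of $\{\mu>0\}$.

Since $\mu_k\le1/4$, we have $\theta_k\le\|H(z^k)\|/2$. Therefore

$$\|H(z^k+\alpha\Delta z^k)\|\le(1-\alpha/2)\|H(z^k)\|+o(\alpha),$$

uniformly in $k\geq k_0$. So (4.2) holds whenever $\alpha_k$ is below a fixed positive number. It follows that $\alpha_k$ is bounded away from zero and that (4.2) holds infinitely often. This contradicts $\eta>0$. □

We call a radius $R$ *good for $A$* if there is $j_0$ such that every run $j\ge j_0$ of the search for $A$ would be successful with the radius $R$.

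**Lemma 5.2.** *Suppose that the solution set is nonempty and bounded, and that some power of two is good for a set $A$ of $d$ blocks. Then, for all sufficiently small $\varepsilon$, we have $\|H(z^k)\|\le\varepsilon$ whenever*

$$k\ge2^{m+1}(t+1)\prod_{i\in A}\big(200\,d^2n_i^2\log_2(1/\varepsilon)\big).$$

*Here $t=0$ if $d=m$, and $t=O(\log\log(1/\varepsilon))$ otherwise.*

*Proof.* If infinitely many runs were unsuccessful, the search would return to the good radius infinitely often and fail with it each time. This is impossible. So all late runs are successful.

Their last evaluation points are bounded by Lemma 2.3(iii). By (2.2), the corresponding points $\tilde z$ satisfy $\|H(\tilde z)\|=O(\|E(\tilde x)\|)$. By Lemma 4.3, there is $C$ such that $\|H(z^k)\|\le CQ_j^{-1/2}$ after every late run $j$.

Take the first $j$ with $CQ_j^{-1/2}\le\varepsilon$. For small $\varepsilon$ this is a late run, and $Q_j=Q_{j-1}^2<(C/\varepsilon)^4\le\varepsilon^{-5}$. The bound (3.1) at least doubles from each run to the next, so the first $j$ runs together make at most twice the bound for run $j$. Finally, the search makes one move in every $2^m-1$ iterations. □

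**Theorem 5.3.** *Let $F$ be continuously differentiable with the Cartesian $P_0$-property, and let $\{z^k\}$ be generated by Algorithm 4.1.*

(i) *$H(z^k)\to0$, and every accumulation point of $\{(x^k,y^k)\}$ solves* (1.1).

(ii) *Suppose that the solution set is nonempty and bounded. Then $\{z^k\}$ is bounded. For all sufficiently small $\varepsilon$, we have $\|H(z^k)\|\le\varepsilon$ whenever*

$$k\ge2\prod_{i=1}^m\big(400\,m^2n_i^2\log_2(1/\varepsilon)\big).$$

*Consequently, there is $c>0$, depending only on $m,n_1,\dots,n_m$, such that*

$$\|H(z^k)\|+\|E(x^k)\|\le\exp(-ck^{1/m})\qquad\text{for all large }k.$$

*Proof.* Part (i) follows from Lemma 5.1 and the continuity of $H$. In (ii), boundedness follows from (i) and Lemma 2.3(iii).

Let $A$ consist of all blocks and let $T=F$, so that calls are exact. The zeros of $h_0$ in Lemma 3.4 are the points $x^*-y^*$, where $(x^*,y^*)$ is a solution. Let $\Omega$ be an open ball about the origin that contains all of them.

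Choose a power of two $R$ larger than the radius of $\Omega$ plus $\sup_k\|x^k\|$. Every run with this radius has $\Pi_{\mathcal K}(\bar\Omega)\subset X\subset V$ for one fixed ball $V$, on which $F$ is Lipschitz. Lemma 3.4 gives $\|E(\tilde x)\|\le C/Q_j\le Q_j^{-1/2}$ for large $j$. Thus $R$ is good, and Lemma 5.2 gives the iteration bound.

Finally, $\|E(x^k)\|\le\frac32\|\Phi(0,x^k,y^k)\|=O(\|H(z^k)\|)$ by (2.2). □

We now show that the rate improves with the regularity of the solution. Part (i) is the usual argument of [19].

**Theorem 5.4.** *Let $F$ have the Cartesian $P_0$-property and let $DF$ be locally Lipschitz. Let $(x^*,y^*)$ be a solution, and put $z^*=(0,x^*,y^*)$.*

(i) *If every element of $\partial H(z^*)$ is nonsingular, then $z^k\to z^*$ and $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.*

(ii) *If the solution is unique and has $d\ge1$ degenerate blocks, then $z^k\to z^*$, and $\|H(z^k)\|\le\varepsilon$ after $O(\log^d(1/\varepsilon)\log\log(1/\varepsilon))$ iterations. Consequently, for some $c>0$,*

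$$\|H(z^k)\|+\|E(x^k)\|\le\exp\big(-c\,(k/\ln k)^{1/d}\big)\qquad\text{for all large }k.$$

*Proof.* (i) By Clarke's inverse function theorem [4], $H$ has a Lipschitz inverse near $z^*$. So the solution is isolated, and $\|z-z^*\|\le C\|H(z)\|$ near $z^*$. Lemma 5.1 and Lemma 2.3(iii), applied to small balls, give $z^k\to z^*$.

The inverses $DH(z^k)^{-1}$ are bounded, because $\partial H$ is upper semicontinuous with compact values. By (4.1) and strong semismoothness,

$$\|z^k+\Delta z^k-z^*\|\le C\big(\|H(z^k)-DH(z^k)(z^k-z^*)\|+\theta_k\big)=O(\|z^k-z^*\|^2).$$

Hence $\|H(z^k+\Delta z^k)\|=O(\|H(z^k)\|^2)$, and (4.2) holds for large $k$ whenever $\alpha_k=1$.

The iterate changes infinitely often, and each change resets the step size to $1$. So $\alpha_k=1$ for all large $k$. Then

$$\|z^{k+1}-z^*\|\le C\|H(z^{k+1})\|\le C\|H(z^k+\Delta z^k)\|=O(\|z^k-z^*\|^2).$$

(ii) Convergence follows from Theorem 5.3, which also covers the case $d=m$. Let $d<m$, let $I$ be a regular set of $m-d$ blocks, and let $A$ be its complement. By Lemma 5.2, it suffices to find a good power of two for $A$.

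*The reduced mapping.* Apply the implicit function theorem to

$$x_I-\Pi_{\mathcal K_I}\big(x_I-F_I(x_I,x_A)-\lambda x_I\big)=0.$$

It gives a $C^1$ solution $x_I=s(x_A,\lambda)$ for small $|\lambda|$ and for $x_A$ in a closed ball $V$ about $x_A^*$. Put $T(x_A)=F_A(s(x_A,0),x_A)$. This mapping is Lipschitz on $V$.

We claim that $T$ has the Cartesian $P_0$-property on $V$. Let $x_A\ne x_A'$ and $\lambda>0$. Apply (1.2) to $x=(s(x_A,\lambda),x_A)$ and $x'=(s(x_A',\lambda),x_A')$. The resulting block $v$ satisfies

$$\big\langle x_v-x_v',\,(F_v(x)+\lambda x_v)-(F_v(x')+\lambda x_v')\big\rangle>0.$$

For $v\in I$ this product is nonpositive, by complementarity. So $v\in A$. Letting $\lambda\downarrow0$ along a sequence on which $v$ is constant proves the claim.

*The radius.* Let $R$ be a small power of two, and let $\Omega$ be the open ball of radius $R/2$ about $\zeta^*=x_A^*-y_A^*$. A zero $\zeta\in\bar\Omega$ of $h_0$ yields the solution $(s(\Pi\zeta,0),\Pi\zeta)$ of (1.1). By uniqueness, $\zeta^*$ is the only zero of $h_0$ in $\bar\Omega$. In late runs $\|\bar x-x^*\|\le R/2$, so $\Pi(\bar\Omega)\subset X\subset V$.

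*The calls.* Near $x^*$, the derivative $D_{x_I}E_I$ is Lipschitz and has a bounded inverse. The errors $\epsilon_l$ of the Newton iterates in a call at $x_A\in X$, measured from $s(x_A,0)$, therefore satisfy $\epsilon_{l+1}\le C_1\epsilon_l^2$. Here $C_1\ge1$ is independent of $x_A$, and $\epsilon_0=O(R)$.

For small $R$ we have $C_1\epsilon_0\le1/2$. Then all steps are defined and $\epsilon_t\le2^{-2^t}\le\tau_0^2$. Thus, for large $Q$, every call has the accuracy required by Lemma 3.4, and $\|E_I(\tilde x)\|=O(\tau_0^2)$. That lemma gives $\|E(\tilde x)\|=O(1/Q)$, so $R$ is good. □

## 6 Sharpness of the Rates

A *deterministic method* generates points $\xi^1,\xi^2,\dots\in\mathcal J$, where each point is a function of the germs of $F$ at the earlier ones. Such a method may use all derivatives of $F$ and any amount of computation. The evaluation points of Algorithm 4.1 form such a sequence, and $x^k$ is among the first $2k+1$ of them.

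**Theorem 6.1.** *Let $1\le d\le m$, and let $\pi(1)\le\pi(2)\le\cdots$ be positive integers with supremum $p\le\infty$. For every deterministic method there is a $C^p$ mapping $F$ with the Cartesian $P_0$-property such that* (1.1) *has exactly one solution, this solution has $d$ degenerate blocks, and*

$$\|E(\xi^k)\|\ge\exp\big(-C\pi(k)\,k^{1/d}\big)\qquad\text{for all large }k.$$

*The constant $C$ depends only on $d$.*

A constant sequence $\pi(k)=p\ge2$ shows that the exponents in Theorems 5.3 and 5.4 are optimal. The choice $d=2$, $\pi(k)=\lceil\ln(k+2)\rceil$ gives a $C^\infty$ problem on which the residual does not converge R-linearly. Since $E$ is locally Lipschitz, the points $\xi^k$ do not converge R-linearly to the solution either.

The proof hides the solution behind infinitely many changes of coordinates, at smaller and smaller scales. We first treat one scale.

### 6.1 One scale

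In this subsection, balls are taken in the maximum norm. Let $\nu=3^d$, and let $C_0\ge32$ be a sufficiently large constant depending only on $d$. For an integer $\ell\ge1$, put

$$N=C_04^{\nu\ell},\qquad\lambda=N^2,\qquad\Lambda=N^3 .$$

For $1\le r\le d$ we define a family $\mathcal P_r$ of mappings $\mathbb R^r\to\mathbb R^r$. The family $\mathcal P_1$ consists of the shifts $P(t)=t-a$ with $a\in[0,N]$. For $r\ge2$, the family $\mathcal P_r$ consists of the mappings

$$P(t,v)=\big(t-h(v),\,P'(v/\Lambda)\big),\qquad h(v)=\sum_{j\in\mathbb Z^{r-1}}a_j\,\psi(v/\lambda-j),$$

with $P'\in\mathcal P_{r-1}$ and $a_j\in[0,N]$. Here $\psi\ge0$ is a fixed $C^\infty$ function supported in $[-1,1]^{r-1}$ whose integer translates sum to $1$.

Thus $0\le h\le N$, and the derivatives of $h$ of each order $q\ge1$ are bounded by $C_q/N$. For large $C_0$, the function $h$ differs from $h(v)$ by at most $1$ on the unit ball about $v$.

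A set $\mathcal G\subset\mathcal P_r$ *screens* a point $u$ if, for some $i$, both of the following hold on the unit ball about $u$:

- the components $P_1,\dots,P_{i-1}$ are the same for all $P\in\mathcal G$;
- either $P_i>4$ for all $P\in\mathcal G$, or $P_i<-4$ for all $P\in\mathcal G$.

This property passes to subsets of $\mathcal G$.

**Lemma 6.2.** *There is a rule that receives up to $\ell^r$ points of $\mathbb R^r$, one at a time, and maintains a decreasing nonempty subset of $\mathcal P_r$ that screens all points received so far.*

*Proof.* We use induction on $r$. For each coefficient $a_j$, the rule keeps an interval $L_j$ of allowed values, initially $[0,N]$. To *close* a coefficient is to fix it at some point of $L_j$; until then it is *open*. The current set consists of the mappings with $a_j\in L_j$ and with $P'$ in the current set of the rule for $r-1$.

On receiving $(t,v)$, let $Z=\{j:\|v-\lambda j\|_\infty\le\lambda+1\}$. Then $|Z|\le\nu$, and on the unit ball about $v$ the function $h$ depends only on the $a_j$ with $j\in Z$.

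*Case 1: every $j\in Z$ is open and has been shortened fewer than $\nu\ell$ times.* Each such $L_j$ has length at least $32$, so the possible values of $h(v)$ fill an interval of length at least $32$. If $t$ is at or above its midpoint, shorten each $L_j$, $j\in Z$, to its lowest quarter. Otherwise shorten each to its highest quarter. Now $|t-h(v)|\ge8$, with a fixed sign. Hence $|P_1|\ge6$ on the unit ball, and the point is screened.

For $r=1$ there is a single coefficient and only this case occurs. This starts the induction.

*Case 2: every $j\in Z$ is open, and one has been shortened $\nu\ell$ times.* Close all $j\in Z$, and forward $v/\Lambda$ to the rule for $r-1$.

*Case 3: some $j\in Z$ is already closed.* Close all open $j\in Z$.

There are at most $\nu\ell^r$ shortenings in total. Each occurrence of Case 2 closes a coefficient that was shortened $\nu\ell$ times. Hence at most $\ell^{r-1}$ points are forwarded, as the induction hypothesis requires.

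After $q$ points, every closed $j$ satisfies $\|\lambda j-v'\|_\infty\le4\lambda q$ for some forwarded point $v'/\Lambda$. This follows by induction on $q$, since any two points $\lambda j$ with $j\in Z$ are within $2\lambda+2$ of each other.

Consequently, in Cases 2 and 3 the unit ball about $v$ lies within distance $4\lambda\ell^d\le\Lambda$ of such a $v'$. On the unit ball about $(t,v)$, the component $P_1$ is now determined, and the argument of $P'$ stays in the unit ball about the screened point $v'/\Lambda$. So $(t,v)$ is screened. □

### 6.2 Proof of Theorem 6.1

*Step 1: coordinates.* For $s\ge1$, let $\ell_s=2^s$, with corresponding parameters $N_s$ and $\Lambda_s$. Put

$$w_0=1,\qquad w_s=w_{s-1}\Lambda_s^{-d},\qquad w_{s,i}=w_s\Lambda_s^{i-1}\quad(1\le i\le d).$$

Then $\ln(1/w_s)\le C2^s$.

For each $s$, let $P^s$ be a member of the family $\mathcal P_d$ with $\ell=\ell_s$. These mappings will be chosen in Step 5. Define

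$$\Theta_s(q)_i=w_{s,i}\,P^s_i(q/w_s),\qquad\Psi^0=\mathrm{id},\qquad\Psi^s=\Theta_s\circ\Psi^{s-1}.$$

Unwinding the definition of $\mathcal P_d$ gives

$$\Theta_s(q)_i=q_i-w_{s,i}\,h_{s,i}\big((q_{i+1},\dots,q_d)/w_{s,i}\big),$$

where each $h_{s,i}$ is a function $h$ as in Sect. 6.1, and $h_{s,d}$ is a constant. Therefore

$$\|\Theta_s(q)-q\|_\infty\le\frac{w_{s-1}}{N_s^2},\qquad\|D\Theta_s-\mathrm{Id}\|\le\frac{C}{N_s},\qquad\|D^r\Theta_s\|\le C_rw_s^{1-r}\quad(r\ge2).$$

By taking $C_0$ large, we make every $D\Psi^s$ as close to the identity as we wish. Moreover,

$$\|\Psi^{s'}(u)-\Psi^s(u)\|_\infty\le2w_s/N_1^2\le w_s/4\qquad(s'>s\ge0). \tag{6.1}$$

Call a pair $a=(s,i)$ a *level*, write $i(a)=i$, and order the levels lexicographically. Put

$$p_a(u):=\Psi^s_i(u)/w_{s,i}=P_i^s\big(\Psi^{s-1}(u)/w_s\big).$$

For $s'>s$ we have $w_{s',i}\le w_s/16$ and $w_{s,i}\ge w_s$. Hence (6.1) gives

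$$|p_{(s,i)}(u)|>1\ \Longrightarrow\ |p_{(s',i)}(u)|>4\ \text{ with the same sign, for all }s'>s. \tag{6.2}$$

*Step 2: a smooth mapping of $\mathbb R^d$.* Fix two $C^\infty$ functions $\sigma$ and $\chi$ on $\mathbb R$. The function $\sigma$ is odd, vanishes on $[-1,1]$, equals $1$ on $[4,\infty)$, and has $\sigma'>0$ on $(1,4)$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$. Then $|\chi'|\le c_1\sigma'$ for some $c_1$.

Let $B$ be the $d\times d$ Cauchy matrix with entries $1/(i+j)$. All its minors are nonzero. Choose $\kappa_0>0$ such that each minor of $B(\mathrm{Id}+U)$ has the sign of the corresponding minor of $B$ whenever all columns of $U$ have norm at most $\kappa_0$. Put $\kappa=\min\{1/2,\kappa_0/(2c_1)\}$, and take $C_0$ so large that $\Lambda_1\ge1/\kappa$ and $\|D\Psi^s-\mathrm{Id}\|\le\kappa_0$.

Divide the indices $k=1,2,\dots$ into consecutive *stages*, where stage $s$ has $\ell_s^d$ indices. Let $\pi_s$ be the value of $\pi$ at the first index of stage $s$, and put

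$$\gamma_{(s,i)}=\kappa^iw_s^{\pi_s+1}.$$

From each level to the next, $\gamma$ is multiplied by at most $\kappa$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, define

$$f(u):=\sum_a\gamma_a\,\sigma(p_a(u))\,G_a(u)\,\mathbf e_{i(a)},\qquad G_a:=\prod_{b<a}\chi(p_b). \tag{6.3}$$

We claim that $\|D^r\Psi^s\|\le C_r'w_s^{1-r}$ for all $r,s\ge1$, with $C_r'$ independent of $s$. This is clear for $r=1$. If it holds for all orders below $r\ge2$, the chain rule gives

$$\|D^r\Psi^s\|\le2\|D^r\Psi^{s-1}\|+C''_rw_s^{1-r}.$$

Since $w_s\le w_{s-1}/4$, the claim follows by induction on $s$.

The term of level $(s,i)$ in (6.3) is $\gamma_{(s,i)}$ times a product of at most $ds$ factors. Each factor is bounded by $1$ and has $r$th derivative $O(w_s^{-r})$. So the $r$th derivative of the term is $O(s^rw_s^{\pi_s+1-r})$. This is summable over $s$ for every finite $r\le p$. Hence the series converges in each such $C^r$ norm, and $f\in C^p$.

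*Step 3: the size of $f$.* By (6.2), all nonzero terms in any one component of $f(u)$ have the same sign. If $a$ is the first level with $|p_a(u)|>2$, then $G_a(u)=1$. As $\gamma$ is decreasing, it follows that for every level $a$,

$$|p_a(u)|>2\ \Longrightarrow\ \|f(u)\|\ge\sigma(2)\gamma_a. \tag{6.4}$$

By (6.1), $\Psi^s$ converges uniformly to a mapping $\Psi^\infty$. The $i$th component of $\Psi^\infty(u)-u$ depends only on $u_{i+1},\dots,u_d$. So $\Psi^\infty$ has exactly one zero $u^*$, and $\|u^*\|_\infty\le2/N_1^2$.

If $u\ne u^*$, then $|p_a(u)|>2$ for some level $a$, and $f(u)\ne0$ by (6.4). At $u^*$, (6.1) gives $|p_a(u^*)|\le1/4$ for all $a$. So each term of (6.3) vanishes near $u^*$, and $f(u^*)=0$, $Df(u^*)=0$.

*Step 4: the complementarity problem.* Consider a partial sum of (6.3). Collecting the terms that contain $\nabla p_a$, its Jacobian is

$$\sum_aG_a\big[\gamma_a\sigma'(p_a)\mathbf e_{i(a)}+\chi'(p_a)\eta_a\big]\nabla p_a^T,\qquad\text{where}\quad\|\eta_a\|\le\sum_{b>a}\gamma_b\le2\kappa\gamma_a .$$

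Since $|\chi'|\le c_1\sigma'$, the term of level $a$ has the form

$$\beta_a\,(\mathbf e_{i(a)}+U_a)(\mathbf e_{i(a)}+V_a)^T,\qquad\beta_a\ge0,\quad\|U_a\|,\|V_a\|\le\kappa_0,$$

and it vanishes unless $1<|p_a|<4$. By (6.2), at most one level with a given $i(a)$ contributes at any point. The Jacobian therefore equals $(\mathrm{Id}+U)\operatorname{diag}(\beta)(\mathrm{Id}+V)^T$, where $\beta\ge0$ and the columns of $U$ and $V$ have norm at most $\kappa_0$.

Multiply this matrix by $B$ on the left and by $B^T$ on the right. By the Cauchy–Binet formula, the principal minor of the product with index set $S$ is

$$\sum_{|S'|=|S|}\det\big(B(\mathrm{Id}+U)\big)_{S,S'}\ \det\big(B(\mathrm{Id}+V)\big)_{S,S'}\prod_{i\in S'}\beta_i\ \ge\ 0 .$$

Let $\mathbf 1$ be the vector of ones, and define

$$u(t):=B^T(t-\mathbf 1),\qquad\mathbf F(t):=Bf(u(t)).$$

Passing to the limit in the partial sums, all principal minors of $D\mathbf F$ are nonnegative everywhere. A $C^1$ mapping of $\mathbb R^d$ with this property is a $P_0$-function, that is, it satisfies (1.2) with one-dimensional blocks [17]. The only zero of $\mathbf F$ is $t^*=\mathbf 1+B^{-T}u^*$, which has positive components if $C_0$ is large.

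Let $\hat e_i$ be the unit element of $\mathcal J_i$ scaled to norm one. For $x\in\mathcal J$, put $t_i=\langle x_i,\hat e_i\rangle$ for $i\le d$, and define

$$F_i(x):=\begin{cases}\mathbf F_i(t)\,\hat e_i+(x_i-t_i\hat e_i),&i\le d,\\ x_i-\hat e_i,&i>d.\end{cases}$$

This mapping satisfies (1.2). If $t\ne t'$, use the index supplied by $\mathbf F$. If $t=t'$, use any block in which $x$ and $x'$ differ.

The only zero of $F$ is the point $x^*$ with $x_i^*=t_i^*\hat e_i$ for $i\le d$ and $x_i^*=\hat e_i$ for $i>d$. It lies in $\operatorname{int}\mathcal K$, so $E=F$ near $x^*$, and $(x^*,0)$ is an isolated solution. By Lemma 2.3(iii), this solution is unique, and $\|E\|$ is bounded away from zero outside each neighborhood of $x^*$. Thus there is $\rho>0$ with

$$\|E(x)\|\ge\min\{\rho,\ \|Bf(u(t))\|\}\qquad\text{for all }x\in\mathcal J. \tag{6.5}$$

The derivative $DF(x^*)$ is block diagonal. Its first $d$ blocks are singular because $Df(u^*)=0$, and the others are identities. So there are exactly $d$ degenerate blocks.

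*Step 5: the choice of the $P^s$.* Suppose that $P^1,\dots,P^{s-1}$ have been chosen. Let the method produce the points $\xi^k$ of stage $s$. For each, let $u^k=u(t)$ be the corresponding point of $\mathbb R^d$, and give $\Psi^{s-1}(u^k)/w_s$ to the rule of Lemma 6.2.

Suppose that this point is screened with index $i$. Near $u^k$, the functions $p_a$ with $a<(s,i)$ are then determined, $\sigma(p_{(s,i)})$ is a determined sign, and $\chi(p_{(s,i)})=0$. All later terms of (6.3) therefore vanish near $u^k$.

Hence the germ of $F$ at $\xi^k$ is the same for every $P^s$ in the current set and for all choices of $P^{s+1},P^{s+2},\dots$. We give this germ to the method. At the end of the stage, we take any $P^s$ in the final set.

This defines one mapping $F$, on which the method produces exactly the points $\xi^k$. If $k$ belongs to stage $s$, then $2^s\le2k^{1/d}$ and $\pi_s\le\pi(k)$. By (6.4),

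$$\|Bf(u^k)\|\ge\|B^{-1}\|^{-1}\sigma(2)\,\kappa^dw_s^{\pi_s+1}\ge\exp\big(-C\pi(k)k^{1/d}\big).$$

The right-hand side is below $\rho$ for large $k$, so (6.5) completes the proof. □

## 7 Conclusions

For the $P_0$-SCNCP with a nonempty bounded solution set, the global convergence theorem of [22] can be strengthened to the residual rate $\exp(-ck^{1/m})$ without any further assumption. When $DF$ is locally Lipschitz, quadratic convergence under nonsingularity is retained. If in addition the solution is unique with $d\ge1$ degenerate blocks, the exponent $1/m$ improves to $1/d$, up to a logarithmic factor. Theorem 6.1 shows that no deterministic method can improve these exponents, even when the constants may depend on the problem.

The upper bounds concern residuals, not the distance to the solution set. The safeguard uses very small tolerances, and we make no claim about its floating-point performance. We do not know whether the factor $\log\log(1/\varepsilon)$ in Theorem 5.4(ii) can be removed, whether the product of the block dimensions in Theorem 5.3 is necessary, or whether Theorem 6.1 extends to randomized methods.
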